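\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, natbib, fullpage, hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\CalDist}{\mathrm{CalDist}}
\newcommand{\smCE}{\mathrm{smCE}}
\newcommand{\Best}{\mathrm{Best}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aosa}{\textsf{Almost-One-Step-Ahead}}
\newcommand{\tac}{\textsf{Track-and-Cancel}}

\title{The Best of $L$ Robust Predictors Obtains\\
$\Theta(\sqrt{T}/L)$ Distance to Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{acrs} obtained distance to calibration $2\sqrt T+1$ by imitating a predictor that looks one step ahead, and \citet{jigu} recently proved that this rate is optimal. We ask how far it can be improved using $b$ bits of arbitrary information about the future, or equivalently, by the best in hindsight of $L=2^b$ deterministic predictors. For $L\le T^{1/6}$ we give $L$ simple predictors, one of which always obtains distance $O(\sqrt T/L)$, and all of which always obtain $O(L\sqrt T)$. Our main result is a matching $\Omega(\sqrt T/L)$ lower bound for any $L$ predictors that each have worst-case distance at most $cT/L^2$, where $c$ is an absolute constant. Without that condition we prove a lower bound of $\Omega(\sqrt T/L^{O(1)})$. It follows that $\Theta(\log T)$ bits of lookahead are necessary and sufficient to improve the exponent $1/2$.
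\end{abstract}

\section{Introduction}

The \emph{distance to calibration} of a sequence of probabilistic predictions is the least total amount by which they must be moved to become perfectly calibrated \citep{bghn}. For $T$ adversarial binary outcomes, \citet{qz} placed the optimal distance between $\Omega(T^{1/3})$ and $O(\sqrt T)$. \citet{acrs} then achieved $2\sqrt T+1$ with a deterministic algorithm, \aosa. It stays close to a hypothetical algorithm which, as in \citet{gr}, chooses between two adjacent predictions after seeing each outcome. \citet{jigu} proved a matching $\Omega(\sqrt T)$ lower bound. The hypothetical algorithm uses one bit of lookahead per round, and the real one uses none. What is a total of $b$ bits worth, if they may be any function of the whole outcome sequence? This is the advice model of online computation \citep{efkr}. A forecaster with $b$ bits of advice is a list of $L=2^b$ ordinary forecasters, judged by its best member. As is usual when advice may be wrong \citep{adjkr}, we call the list \emph{robust} if every member also has a nontrivial worst-case guarantee. We show that the optimal distance for robust lists is $\Theta(\sqrt T/L)$, for $L$ up to order $T^{1/6}$. So each bit is worth a factor of two. For arbitrary lists we show that each bit is worth at most a constant factor.

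The main work is in the lower bound. By attacking the average prediction, the argument of \citet{jigu} makes \emph{some} member of a list miscalibrated. We need all members to be miscalibrated at once, and an attack on one can let the others repair their past errors. We run a localized version of their attack many times, and choose the locations using the sign-preservation game, which \citet{qv} and \citet{dagan} developed to study expected calibration error. The tight rate requires a strategy for this game that is polynomially more efficient than a random walk. The upper bound, Algorithm~\ref{alg}, begins with the tracking forecast of \citet{msa} and ends with \aosa.

\begin{algorithm}[H]
\KwIn{Horizon $T$, integer $m\ge1$, and an ordered pair $(u,v)$ of adjacent points of $\{0,\frac1m,\dots,1\}$}
Set $\eta=1/(m\sqrt T)$, $\tau=\lceil 2m\sqrt T\rceil$ and $x^1=u$\;
\textbf{Phase 1.} For $t=1,\dots,T-\tau$, predict $p^t=x^t$, observe $y^t$, and set $x^{t+1}=x^t+\eta(y^t-x^t)$\;
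\textbf{Phase 2.} While rounds remain and $(v-u)\sum_{t'<t}(y^{t'}-p^{t'})>0$, predict $p^t=v$\;
\textbf{Phase 3.} Run a fresh copy of \aosa\ on the remaining rounds\;
\caption{\tac$(u,v)$}
\label{alg}
\end{algorithm}

\section{Setting}

A forecaster maps each history $y^{1:t-1}\in\{0,1\}^{t-1}$, for $t\le T$, to a prediction $p^t\in[0,1]$. A sequence $q^{1:T}$ is perfectly calibrated if $\sum_{t:q^t=q}(y^t-q)=0$ for every value $q$. The distance $\CalDist(p^{1:T},y^{1:T})$ is the minimum of $\|p^{1:T}-q^{1:T}\|_1$ over such sequences. For a list $\cL$ of forecasters, whose $i$th member predicts $p_i^t$, let
\[
\Best(\cL)=\max_{y^{1:T}}\ \min_i\ \CalDist(p_i^{1:T},y^{1:T}).
\]
The list is \emph{$\rho$-robust} if $\CalDist(p_i^{1:T},y^{1:T})\le\rho$ for every $i$ and every $y^{1:T}$.

A \emph{test} is a $1$-Lipschitz function $f:[0,1]\to[-1,1]$. Its \emph{score} after round $t$ is
\[
\sum_{t'\le t}f(p^{t'})(y^{t'}-p^{t'}).
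\]
The smooth calibration error $\smCE$ is the largest score of a test after round $T$. We move between the two measures using known results.

\begin{lemma}[\citealp{bghn,wy}]\label{lem:sm}
For all predictions and outcomes of length $T$, we have $\frac12\smCE\le\CalDist\le2\,\smCE+41T^{1/3}$.
\end{lemma}
\begin{proof}
The lower calibration distance, a fractional relaxation of $\CalDist$, lies between $\frac12\smCE$ and $2\,\smCE$ \citep[Theorem 7.3]{bghn}. It is at most $\CalDist$, and \citet{wy} show that the difference is at most $41T^{1/3}$.
\end{proof}

For $L=1$, the following theorems recover the rates of \citet{acrs} and \citet{jigu}.

\begin{theorem}\label{thm:upper}
For $1\le L\le T^{1/6}$, there is an explicit $O(L\sqrt T)$-robust list $\cL$ of at most $L$ forecasters with $\Best(\cL)=O(\sqrt T/L)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $T$ and every list $\cL$ of $L$ forecasters.
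\begin{enumerate}
\item[(a)] If $L\le T^{1/6}$ and $\cL$ is $(cT/L^2)$-robust, then $\Best(\cL)\ge c\sqrt T/L$.
\item[(b)] If $L\le T^c$, then $\Best(\cL)\ge c\sqrt T/L^C$, whether or not $\cL$ is robust.
\end{enumerate}
\end{theorem}

The list in Theorem~\ref{thm:upper} satisfies the hypothesis of (a) whenever $L$ is at most a small constant times $T^{1/6}$, so the bounds match throughout that range. For fixed $L$, any $o(T)$ worst-case guarantee satisfies the hypothesis. By (b), $o(\log T)$ bits of fully trusted advice leave the distance at $T^{1/2-o(1)}$, whereas $\lceil\log_2(T+1)\rceil$ bits can specify the mean outcome and give distance zero. We do not determine the best exponent $C$ for unrestricted lists.

\section{Analysis of Algorithm \ref{alg}}

With a small step size, the main error of Phase 1 is a bias spread between its starting and ending points. The right choice of $u$ makes these points close. The bias is then concentrated near $u$, and Phase 2 cancels it with an opposite bias at $v$.

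\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $L=1$, use \aosa, which has distance $O(\sqrt T)$ on every sequence. Otherwise let $m=\lfloor L/2\rfloor$, and take the $2m$ forecasters \tac$(u,v)$. Note that $\tau\le T^{2/3}+1\le T$.

Fix the outcomes, and let $f$ be a test with antiderivative $F$. In Phase 1,
\[
\big|F(x^{t+1})-F(x^t)-\eta f(x^t)(y^t-x^t)\big|\le\eta^2/2.
\]
Write $d(u)=x^{T-\tau+1}-u$. Summing, the score of $f$ in Phase 1 is within $\eta T/2$ of
\begin{equation}\label{eq:tel}
\frac{F(u+d(u))-F(u)}{\eta}.
\end{equation}
Every member therefore has $\smCE\le1/\eta+\eta T/2+\tau=O(L\sqrt T)$, and Lemma~\ref{lem:sm} gives robustness.

Next we choose a good member. The function $d$ is affine with slope $(1-\eta)^{T-\tau}-1\in[-1,0]$, and $d(0)\ge0\ge d(1)$. So there are adjacent grid points $a<a'$ with
\[
\tfrac1m\ge d(a)\ge0\ge d(a')\ge-\tfrac1m.
\]
Let $\bar y$ be the mean of the last $\tau$ outcomes. Choose $(u,v)=(a,a')$ if $\bar y\le(a+a')/2$, and $(u,v)=(a',a)$ otherwise. The cases are symmetric, so consider the first.

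The sum of $y^t-p^t$ over Phase 1 is $D=d(u)/\eta\in[0,\sqrt T]$. Predicting $v$ in all of the last $\tau$ rounds would add $\tau(\bar y-v)\le-\tau/(2m)\le-\sqrt T$ to this sum. Hence Phase 2 ends with the sum in $[-1,0]$, and the score of $f$ in Phase 2 is within $1$ of $-f(v)D$. The quantity \eqref{eq:tel} is within $d(u)^2/(2\eta)\le\sqrt T/(2m)$ of $f(u)D$. Phase 3 has distance $O(\sqrt\tau)$ on its own rounds, so it contributes $O(\sqrt\tau)$ to the score by Lemma~\ref{lem:sm}. The total score is at most
\[
\frac{\eta T}{2}+\frac{\sqrt T}{2m}+|f(u)-f(v)|\,D+1+O(\sqrt\tau)\le\frac{2\sqrt T}{m}+O(T^{1/3}).
\]
Since $T^{1/3}\le\sqrt T/L$, Lemma~\ref{lem:sm} completes the proof.
\end{proof}

\section{Analysis of the Adversary}

In each round our adversary chooses a mean $\mu^t\in[\frac14,\frac34]$ from the history and draws $y^t\sim\mathrm{Bernoulli}(\mu^t)$. A positive bias cannot be repaired while the means stay to its right, nor a negative bias while they stay to its left. This suggests a binary search: make nearly every remaining forecaster biased near the middle of the current interval, then move to the side that preserves at least half of these biases. We first make preservation precise, then build one step of the search.

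\subsection{Preserving errors}

Throughout, $T$ is large and $\Lambda=\ln T$. A \emph{bet} is a real sequence $(\beta^t)$ in which $\beta^t$ is determined by $y^{1:t-1}$.

\begin{lemma}\label{lem:bet}
Fix a forecaster and a bet. With probability at least $1-T^{-4}$, for all $t_1\le T$,
\begin{equation}\label{eq:bet}
\sum_{t\le t_1}\beta^t(y^t-p^t)\ \ge\ \sum_{t\le t_1}\beta^t\Big(\mu^t-p^t-\frac{\beta^t}{2}\Big)-\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp\big(-4\sum_t\beta^t(y^t-\mu^t)-2\sum_t(\beta^t)^2\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^{4\Lambda}$ with probability at most $T^{-4}$.
\end{proof}

We will open bets as play proceeds, each being zero before it is opened, and number them in order of opening. There will be $O(LT)$ in total. For each forecaster, we open at most $T$ at the outset and a constant number for each of the $O(T)$ attacks and stages below. If \eqref{eq:bet} ever fails, the adversary gives up and opens no more bets. By a union bound, \eqref{eq:bet} holds for every bet with probability $1-O(T^{-2})$. \emph{All statements about the forecasters below are made on this event.} Any outcome sequence in the event will witness Theorem~\ref{thm:lower}.

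If $\beta^t$ lies between $0$ and $\mu^t-p^t$, its term on the right of \eqref{eq:bet} is at least $(\beta^t)^2/2$. Say that a test $f$ \emph{points to} $\mu$ if $f\ge0$ on $[0,\mu]$ and $f\le0$ on $[\mu,1]$. Then $f(\mu)=0$, so $f(p)$ lies between $0$ and $\mu-p$. Opening the bet $f(p^t)$ after round $t_0$ therefore gives
\begin{equation}\label{eq:gain}
\sum_{t_0<t\le t_1}f(p^t)(y^t-p^t)\ \ge\ \frac12\sum_{t_0<t\le t_1}f(p^t)^2-\Lambda
\end{equation}
for every $t_1$ such that $f$ points to $\mu^{t_0+1},\dots,\mu^{t_1}$.

For a closed interval $I\subseteq[\frac14,\frac34]$, let $\err_i(I)$ be the largest current score, for forecaster $i$, of a test that vanishes outside $I$. Define $\err_i^+(I)$ and $\err_i^-(I)$ in the same way using only nonnegative and only nonpositive tests. These maxima exist by compactness and have three properties.
\begin{itemize}
\item \emph{Splitting.} We have $\err_i(I)\le\err_i^+(I)+\err_i^-(I)$, since $f=\max(f,0)+\min(f,0)$.
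\item \emph{Superadditivity.} If $Q_1,Q_2,\ldots\subseteq I$ have disjoint interiors, then $\err_i(I)\ge\sum_j\err_i(Q_j)$, since the sum of the maximizing tests is a test.
\item \emph{Persistence.} While the means stay at or above $\max I$, the value $\err_i^+(I)$ falls by at most $\Lambda$. This is \eqref{eq:gain} for the maximizing test. The same holds for $\err_i^-(I)$ while the means stay at or below $\min I$.
\end{itemize}

\subsection{Attacking one cell}

The next lemma adapts the residual-dependent mean of \citet{jigu} to a short interval and a group of forecasters. We call its procedure an \emph{attack}.

\begin{lemma}\label{lem:attack}
Let $Q=[z-4w,z+4w]\subseteq[\frac14,\frac34]$, let $U$ be a nonempty set of forecasters, and let $\ell$ be an integer with $r:=w\sqrt\ell/64\ge2\Lambda$. From any history, the adversary can play at most $\ell$ rounds with means in $[z-w,z+w]$, after which one of the following holds:
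\begin{enumerate}
\item[(i)] $\sum_{i\in U}\err_i(Q)\ge|U|r/2$;
\item[(ii)] at least half of the forecasters in $U$ were \emph{absent}, meaning that they predicted outside $[z-2w,z+2w]$ in at least $\ell/2$ of these rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
If (i) already holds, play no rounds. Otherwise every test vanishing outside $Q$ starts with average score over $U$ greater than $-r/2$. It suffices to raise one such average by $r$, or to establish (ii).

Number the new rounds from $1$. Put $h=\sqrt\ell/64$ and $\phi(p)=\max\{0,1-|p-z|/(4w)\}$, and let
\[
\Delta^t=\frac1{|U|}\sum_{i\in U}\phi(p_i^t)(y^t-p_i^t),\qquad S^t=\sum_{t'\le t}\Delta^{t'},\qquad\mu^t=z+\frac wh S^{t-1}.
\]
Stop as soon as $|S^t|\ge h$ or $t=\ell$. In the first case, one of the tests $\pm4w\phi$ has gained at least $4wh=4r$ on average.

So suppose that $|S^\ell|<h$ and that (ii) fails. The summands of $\Delta^t$ all have the same sign, and a prediction within $2w$ of $z$ contributes a summand of magnitude at least $\frac12\cdot\frac14$. Thus $\sum_t|\Delta^t|\ge\ell/32$, and Cauchy--Schwarz gives $\sum_t(\Delta^t)^2\ge\ell/1024=4h^2$.

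Let $G$ be the average gain of the test $\phi(p)(z-p)$. The bet $\phi(p_i^t)(\mu^t-p_i^t)$ lies between $0$ and $\mu^t-p_i^t$. Averaging \eqref{eq:bet} over $i\in U$ gives
\[
-\Lambda\ \le\ G+\frac wh\sum_tS^{t-1}\Delta^t
\ =\ G+\frac{w}{2h}\Big((S^\ell)^2-\sum_t(\Delta^t)^2\Big)\ \le\ G-\frac{3r}{2}.
\]
Hence $G\ge r$.
\end{proof}

The total error in (i) is proportional to $|U|$, but it may all belong to one forecaster. To reach most of the forecasters, we must preserve the results of many attacks.

\subsection{Choosing the cells}

In the \emph{sign-preservation game}, a pointer makes at most $s$ requests from a row of $n$ cells, with repetitions allowed. A labeler answers each request with $+$ or $-$. A $+$ \emph{survives} if all later requests are strictly to its right, and a $-$ survives if they are all strictly to its left. Surviving signs thus occupy distinct cells. Call $(n,s,N)$ \emph{achievable} if the pointer can guarantee stopping with at least $N$ surviving signs.

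The game and the composition step below come from \citet{qv}, and reuse of cells from \citet{dagan}. See \citet{zou} for recent bounds, and for the general method of counting survivors by comparing rightward and leftward continuations. A random walk of requests achieves $n\sqrt s=O(N^2)$. We save a power of $N$ by skipping the stretches in which the walk moves little.

\begin{lemma}\label{lem:game}
There are absolute constants $\gamma\in(0,1]$ and $C_0\ge1$ such that, for every $N\ge1$, some achievable $(n,s,N)$ has $n\sqrt s\le C_0N^{2-\gamma}$.
\end{lemma}
\begin{proof}
If $(n_1,s_1,N_1)$ and $(n_2,s_2,N_2)$ are achievable, so is $(n_1n_2,s_1s_2,N_1N_2/2)$. To see this, divide each cell of the first game into $n_2$ cells. Answer each request of the first strategy by running the second inside the requested cell and reporting the majority sign among its survivors. It therefore suffices to find one achievable triple with
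\begin{equation}\label{eq:gadget}
n_0\sqrt{s_0}<(N_0/2)^2.
\end{equation}
We can then choose $\gamma\in(0,1]$ with $n_0\sqrt{s_0}\le(N_0/2)^{2-\gamma}$, and compose $j$ copies for the least $j\ge1$ with $(N_0/2)^j\ge N$.

\emph{The requests.} Let $\theta\in(0,1)$ be small. No implicit constant in this proof depends on $\theta$. Let $\alpha>0$ be the probability that standard Brownian motion on $[0,1]$ has range (maximum minus minimum) at most $\theta$, and let $J=\lceil1/(\alpha\theta)\rceil$. We choose lengths $1=\ell_0,\ell_1,\dots,\ell_J=H$, each dividing the next. Let $X_0=0,X_1,\dots,X_{2H}$ be a simple random walk. For each $j$, partition $\{1,\dots,H\}$ into consecutive \emph{level-$j$ blocks} of length $\ell_j$. For $j\ge1$, call such a block \emph{narrow} if the range of the walk on it is at most $\theta\sqrt{\ell_j}$.

The Brownian range has a continuous distribution, so by Donsker's theorem the probability of being narrow tends to $\alpha$ as $\ell_j\to\infty$. Changing the steps inside one level-$(j-1)$ block changes the range by at most $4\ell_{j-1}$. We can therefore take each $\ell_j$ so large that $\theta\sqrt{\ell_j}\ge1$ and that, conditional on any steps inside any one of its level-$(j-1)$ blocks, a level-$j$ block is narrow with probability in $[\alpha/2,2\alpha]$.

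Call a time $t\le H$ \emph{active} if it lies in no narrow block. Conditioning level by level,
\begin{equation}\label{eq:active}
\Pr[t\text{ is active}]\le(1-\alpha/2)^J\le e^{-1/(2\theta)}.
\end{equation}
The requests are the positions $X_t$ at the active times, in order.

\emph{Few last visits are skipped.} Call $t\le H$ \emph{final} if $X_{t'}\ne X_t$ for all $t<t'\le2H$. We use two standard estimates. A walk of $k$ steps never returns to its start with probability $\Theta(1/\sqrt k)$, and it avoids a given point at distance $d$ with probability $O((d+1)/\sqrt k)$. By the first, the expected number of final times is $\Omega(\sqrt H)$.

Condition on the walk up to the end of a narrow level-$j$ block. The block visits at most $2\theta\sqrt{\ell_j}$ points, all within $\theta\sqrt{\ell_j}$ of the current position. Each point accounts for at most one final time in the block, and only if the next $H$ steps avoid it. So the block contains $O(\theta^2\ell_j/\sqrt H)$ final times in expectation. Summing over blocks and levels, the expected number of inactive final times is $O(J\alpha\theta^2\sqrt H)=O(\theta\sqrt H)$.

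\emph{Many signs survive.} Fix any deterministic labeler, defined on all finite sequences of integer requests, and let $Z$ be the number of surviving signs. Given $t$, obtain $X'$ by negating all steps of $X$ after time $t$. Let $E_t$ be the event that $t$ is final and is active for both $X$ and $X'$. This reflection preserves both $E_t$ and the law of the walk.

On $E_t$, the two walks generate the same requests through time $t$. Indeed, a block containing an earlier time either ends before $t$, so that the walks agree on it, or contains $t$, so that it is narrow for neither. The labeler therefore gives both walks the same sign at time $t$. One walk then stays above $X_t$ and the other below, so this sign survives for at least one of them. Hence
\[
\mathbb E Z\ \ge\ \frac12\sum_{t\le H}\Pr[E_t]\ \ge\ \frac12\sum_{t\le H}\big(\Pr[t\text{ final}]-2\Pr[t\text{ final and inactive}]\big)\ \ge\ c_0\sqrt H
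\]
for an absolute constant $c_0>0$ and all small enough $\theta$.

\emph{Bounding the board and the number of requests.} Since $Z\le2\max_{t\le H}|X_t|+1$, Doob's inequality gives $\mathbb EZ^2=O(H)$. Call a walk bad if $\max_{t\le H}|X_t|>\kappa\sqrt H$ or if it has more than $\kappa^2e^{-1/(2\theta)}H$ active times. By Kolmogorov's inequality, Markov's inequality and \eqref{eq:active}, this has probability at most $2/\kappa^2$. By Cauchy--Schwarz, bad walks contribute $O(\sqrt H/\kappa)$ to $\mathbb EZ$. So for a large absolute constant $\kappa$, some walk that is not bad has $Z\ge N_0:=c_0\sqrt H/2$.

Let $n_0=2\lfloor\kappa\sqrt H\rfloor+1$ and $s_0=\lfloor\kappa^2e^{-1/(2\theta)}H\rfloor$. Any labeler on $n_0$ cells extends to the integers, so none prevents $N_0$ survivors within $s_0$ requests. The game is finite with perfect information, and hence $(n_0,s_0,N_0)$ is achievable. Finally, $n_0\sqrt{s_0}\le3\kappa^2e^{-1/(4\theta)}H$, which gives \eqref{eq:gadget} for small enough $\theta$.
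\end{proof}

\subsection{Attacking almost every forecaster}

We now combine the last two lemmas into a \emph{stage}. Set $c_1=10^{-6}/C_0$.

\begin{lemma}\label{lem:stage}
Let $I\subseteq[\frac14,\frac34]$ be an interval of length $W$ with middle third $I'$. Let $\cF$ be a set of at most $M$ forecasters, where $M\ge1$. Let $\delta\in(0,1)$ and $\tau,\eps>0$ satisfy
\[
R:=\frac{c_1W\sqrt{\delta\tau}}{M^{2-\gamma}}\ge\Lambda
\qquad\text{and}\qquad
\eps\le\min\{\delta MR,\ R^2\}.
\]
From any history, the adversary can play at most $\tau$ rounds with means in $I'$, after which all but at most $\delta M$ forecasters $i\in\cF$ either have $\err_i(I)\ge\eps$ or have \emph{strayed}, meaning that over these rounds
\[
\sum_t\dist(p_i^t,I')^2\ge c_1W^2\delta\tau.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:game}, take an achievable $(n,s,2M)$ with $n\sqrt s\le4C_0M^{2-\gamma}$. Divide $I'$ into $n$ cells of length $8w$, where $w=W/(24n)$, and let $\ell=\lfloor\delta\tau/(5s)\rfloor$. Since $R\ge1$, we have $\delta\tau\ge5s$, and so $\ell\ge\delta\tau/(10s)$. By the choice of $c_1$,
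\[
r:=w\sqrt\ell/64\ \ge\ 8R\ \ge\ 8\Lambda.
\]

Call a forecaster in $\cF$ \emph{unfinished} if it currently satisfies neither conclusion of the lemma. The adversary simulates the pointer, repeating the following steps.
\begin{enumerate}
\item Let $U$ be the set of unfinished forecasters. If $|U|\le\delta M$, end the stage.
\item Attack $U$ in the currently requested cell $Q$, using Lemma~\ref{lem:attack}.
\item If (i) holds, use splitting to choose a sign $\sigma$ with $\sum_{i\in U}\err_i^\sigma(Q)\ge|U|r/4$, and answer the request with $\sigma$. Otherwise leave the request pending.
\end{enumerate}
We show that the pointer can never complete its strategy, and that there are at most $5s/\delta$ attacks. The stage must then end in step 1, after at most $5s\ell/\delta\le\tau$ rounds.

\emph{Fewer than $2M$ signs survive.} When a sign is placed, give each $i\in U$ the credit
\[
\min\big\{\eps,\ \max\{0,\ \err_i^\sigma(Q)-\Lambda\}\big\}.
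\]
Before the cap at $\eps$, these amounts sum to at least $|U|(r/4-\Lambda)\ge\delta MR\ge\eps$. So each sign gives total credit at least $\eps$. By persistence, $\err_i(Q)$ is at least $i$'s credit for as long as the sign survives.

Consider the signs that survive after some answer, and the last of them that gave credit to $i$. When the attack producing that sign began, $i$ was unfinished, so $\err_i(I)<\eps$. By superadditivity, its credits from the earlier surviving signs sum to less than $\eps$. Each forecaster thus has less than $2\eps$ credit from surviving signs, and there are fewer than $2M$ such signs.

\emph{Few attacks leave a request pending.} Each such attack has more than $\delta M/2$ absent forecasters. Call an absence \emph{far} if at least $\ell/4$ of the forecaster's predictions in that attack have $\dist(p,I')\ge W/6$, and \emph{near} otherwise.

After $s$ far absences, a forecaster has
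\[
\sum_t\dist(p_i^t,I')^2\ge\frac{s\ell W^2}{144}\ge c_1W^2\delta\tau.
\]
It has then strayed and is never unfinished again. So each forecaster has at most $s$ far absences.

For a near absence in the cell with center $z$, consider the test
\[
\psi(p)=\operatorname{sign}(z-p)\cdot\min\big\{\dist(p,[z-w,z+w]),\ \dist(p,[0,1]\setminus I)\big\}.
\]
It vanishes outside $I$ and points to every mean used for the current request. At least $\ell/4$ predictions in the attack have $|p-z|>2w$ and $\dist(p,I')<W/6$, and hence $|\psi(p)|\ge w$. The forecaster was unfinished when the attack began, so the score of $\psi$ was then greater than $-\eps$. By \eqref{eq:gain}, from the end of the attack until the request is answered, the score is at least
\[
-\eps+\frac{\ell w^2}{8}-\Lambda=512r^2-\eps-\Lambda\ge\eps.
\]
The forecaster is therefore not attacked again during this request. So it has at most $s$ near absences.

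In total there are at most $2sM$ absences. Hence at most $4s/\delta$ attacks leave a request pending, and at most $s$ answer one.
\end{proof}

\subsection{The binary search}

Say that a forecaster is \emph{caught on the right} of $I$ if some test with current score at least $\eps/2$ points to every $\mu\ge\max I$. Define \emph{caught on the left} symmetrically. By splitting, a forecaster with $\err_i(I)\ge\eps$ is caught on at least one side.

The adversary maintains an interval $V$ of permitted means, initially $[\frac14,\frac34]$, and a set $\cF$ of remaining forecasters, initially the whole list. It runs a stage on an interval $I$ centered in $V$. It then picks the side on which more members of $\cF$ are caught, removes these from $\cF$, and replaces $V$ by the part of $V$ on that side of $I$. Once $\cF$ is empty, it uses a fixed mean in $V$ for all remaining rounds. If $\eps\ge4\Lambda$, then by \eqref{eq:gain} and Lemma~\ref{lem:sm}, every forecaster ends with
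\begin{equation}\label{eq:end}
\CalDist\ \ge\ \tfrac12(\eps/2-\Lambda)\ \ge\ \eps/8.
\end{equation}
It remains to choose parameters that empty $\cF$ within $T$ rounds. In part (a), the saving $M^\gamma$ from Lemma~\ref{lem:game} lets us make the losses of the stages summable.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $\delta_k=c_2\,2^{-\gamma k/3}$, with $c_2<1$ chosen so that $\sum_{k\ge1}\delta_k=1/4$. Choose $K$ with $2L\le2^K<4L$. Number the stages downward, $k=K,\dots,1$, and let $V_k,\cF_k$ be the state before stage $k$. That stage uses
\[
M=2^k,\qquad\delta=\delta_k,\qquad W=\delta_k|V_k|,\qquad\tau=\delta_kT.
\]
The stages take at most $T/4$ rounds. Since $|V_{k-1}|=(1-\delta_k)|V_k|/2$, we have $|V_k|\ge\frac38\,2^{k-K}\ge2^k/(11L)$. With $c_3=c_1c_2^3/11$, it follows that
\[
\delta MR\ \ge\ \frac{c_1\delta_k^3\,2^{\gamma k}}{11}\cdot\frac{\sqrt T}{L}=\frac{c_3\sqrt T}{L},
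\qquad\text{and hence}\qquad
R\ \ge\ \frac{c_3\sqrt T}{4L^2}.
\]
Set $\eps=c_3^2\sqrt T/(16L)$. Because $L\le T^{1/6}$, we have $\eps\le R^2$, and for large $T$ also $R\ge\Lambda$ and $\eps\ge4\Lambda$. So Lemma~\ref{lem:stage} applies as long as $|\cF_k|\le2^k$.

Next we show that no forecaster strays. In a $\rho$-robust list, a nonnegative test has score at most $2\rho$ at every time. This is because continuing the history with all ones cannot lower its score, and $\smCE\le2\rho$ on the resulting sequence. Continuing with all zeros gives the same bound for nonpositive tests. Every score therefore always lies in $[-4\rho,4\rho]$.

Let $\pi(p)$ be the point of $I'$ nearest to $p$. The test $\pi(p)-p$ points to every mean used in the stage, so \eqref{eq:gain} gives
\[
\sum_t\dist(p_i^t,I')^2\le16\rho+2\Lambda.
\]
Straying requires this sum to reach
\[
c_1W^2\delta\tau\ \ge\ \frac{c_1\delta_k^4\,4^kT}{121L^2}\ \ge\ \frac{c_1c_2^4}{121}\cdot\frac{T}{L^2}.
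\]
This is impossible when $\rho=cT/L^2$, with $c$ small enough and $T$ large.

Thus all but at most $\delta_k2^k$ members of $\cF_k$ are caught on some side, and $|\cF_{k-1}|\le(|\cF_k|+\delta_k2^k)/2$. By induction,
\[
\frac{|\cF_{k-1}|}{2^{k-1}}\ \le\ \frac{L}{2^K}+\sum_{j=k}^K\delta_j\ \le\ \frac34.
\]
This justifies each use of Lemma~\ref{lem:stage}, and shows that $\cF_0$ is empty. The result follows from \eqref{eq:end}.
\end{proof}

Without robustness, a forecaster can stray in order to cancel a large bias that it built up earlier. We handle this by making each stage much longer than those before it.

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $K=\lfloor\log_{4/3}L\rfloor+1$, and now number the stages upward, $k=1,\dots,K$. Fix a constant $A>9$ with $\frac92\sum_{j\ge1}(9/A)^j\le c_1/16$. In stage $k$, let $I$ be the middle third of $V$, so that it has length $W_k=3^{-k}/2$, and use
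\[
M=|\cF|,\qquad\delta=\tfrac12,\qquad\tau=\tau_k:=A^{k-K-1}T.
\]
The stages take at most $T$ rounds, and $W_k^2\tau_k$ grows by a factor of $A/9$ from each stage to the next. Set
\[
\eps=\frac{c_1W_1\sqrt{\tau_1/2}}{2L^2}=\Omega\Big(\frac{\sqrt T}{L^C}\Big),\qquad\text{where } C=2+\tfrac12\log_{4/3}A.
\]
For $L\le T^{1/(4C)}$ we have $\eps=\Omega(T^{1/4})$. Every stage has $R\ge2\eps$, so Lemma~\ref{lem:stage} applies for large $T$.

We claim that a forecaster who strays in stage $k$ is also caught. Write $I'=[a,a']$. At least half of $\sum_t\dist(p^t,I')^2$ comes from one side of $I'$. By symmetry, suppose that $f(p)=\max\{0,a-p\}$ satisfies $\sum_tf(p^t)^2\ge c_1W_k^2\tau_k/4$ over the stage.

The interval $I'$ is determined by $k-1$ choices of side. So over all stages there are fewer than $2^{K+1}\le4L^3\le T$ possibilities for $f$ and its mirror image, and we open all of these bets at round $1$. The term of round $t$ on the right of \eqref{eq:bet} is
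\[
f(p^t)(\mu^t-a)+\tfrac12f(p^t)^2.
\]
In stage $k$ this is at least $\frac12f(p^t)^2$. In an earlier stage $j$ it is at least $-\frac12(\mu^t-a)^2\ge-\frac92W_j^2$, because $\mu^t$ and $a$ both lie in that stage's interval $V$. The score of $f$ at the end of stage $k$ is therefore at least
\[
\frac{c_1W_k^2\tau_k}{8}-\frac92\sum_{j<k}W_j^2\tau_j-\Lambda
\ \ge\ \frac{c_1W_k^2\tau_k}{16}-\Lambda\ \ge\ \frac{\eps^2}{2}-\Lambda\ \ge\ \frac\eps2.
\]
Since $f$ points to every $\mu\ge a$, the forecaster is caught on the right.

Hence at least half of $\cF$ is caught in each stage, and at least a quarter is removed. As $(3/4)^KL<1$, the set $\cF$ is empty after at most $K$ stages, and \eqref{eq:end} completes the proof.
\end{proof}

\end{document}
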